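# Source-Fixed Unbalanced Transport in High Dimension: A Sharp Energy Bound and Collapse on Separated Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

UOT-GF (Shen et al., 2026) trains one-step generators by descending a debiased entropic transport energy. Each of its transport problems keeps the source marginal and relaxes the target marginal, and whether the energy is nonnegative was left open. We determine how negative it can be for the quadratic cost on $\mathbb R^d$. For every fixed relaxation $\tau<1$, its infimum over all pairs of distributions is $-(1+o(1))\frac{\varepsilon d}{2}\log\frac43$ as $d\to\infty$. We then study targets with finitely many atoms of fixed weights, at mutual distances $\gg\sqrt{\varepsilon d}$. If $(1-\tau)d$ is a constant at most $8$, near-minimizers recover the weights as $d\to\infty$, and no larger threshold works for all weights. If $(1-\tau)d\to\infty$, near-minimizers give almost all their mass to a single *least* likely atom. Finally, for exact mini-batch plans with batch size $N\ge32$ and $d\ge1+128\log N$, every compactly supported target admits a smooth initialization from which the mean unguided flow diverges exponentially.

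## 1 Introduction

A one-step generator turns noise into a sample with a single network evaluation. Drifting models train such generators by repeatedly displacing their outputs along a velocity field (Deng et al., 2026). W-Flow takes this field to be the Wasserstein gradient of the Sinkhorn divergence (Han et al., 2026), whose only minimizer is the data distribution (Feydy et al., 2019). UOT-GF relaxes one marginal in each transport problem, averages the two directions, and reports better ImageNet samples (Shen et al., 2026).

This change removes the guarantee on the minimizer. Relaxing both marginals equally still gives a positive definite divergence (Séjourné et al., 2019), but that proof does not cover the source-fixed energy. Shen et al. list its positive definiteness as open, and their convergence theorem assumes that the target minimizes it on a set containing the trajectory. How far can one marginal be relaxed before the energy prefers something other than the data?

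The answer depends on the dimension. In the reverse transport problem, a fraction $\alpha$ of the model can receive all the data for a penalty of $\frac{\varepsilon}{1-\tau}\log\frac1\alpha$. The remaining mass is then invisible to that problem, and it can gain order $\varepsilon d$ from the debiasing term by spreading over a sphere. The ratio of the two scales is $(1-\tau)d$. Our results are the following.

- **A sharp lower bound.** The energy is always at least $-\frac{\varepsilon d}2\log\frac43$, and this is asymptotically attained for every fixed $\tau<1$ (Theorem 1). At parameters reported by Shen et al., every target with average coordinate variance at most $4$ has higher energy than a distribution that depends only on the target's mean (Proposition 1).

- **A sharp threshold, and collapse far above it.** For widely separated finite targets in high dimension, near-minimizers have the correct weights when $(1-\tau)d$ is a constant at most $8$. This threshold is optimal over all choices of weights (Theorem 2). At fixed $\tau<1$, near-minimizers collapse onto a rarest atom (Theorem 3).

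- **Divergence with mini-batches.** For exact plans, $N\ge32$ and $d\ge1+128\log N$, the expected mini-batch energy of any compactly supported target is unbounded below. Its gradient flow can escape at an exponential rate, whereas the balanced flow grows at most linearly (Theorem 4).

## 2 Preliminary

### 2.1 Source-Fixed Transport

All input distributions lie in $\mathcal P_2(\mathbb R^d)$. Let $c(\mathbf x,\mathbf y)=\frac12\|\mathbf x-\mathbf y\|^2$ and $k=e^{-c/\varepsilon}$. For $\varepsilon,\rho>0$, set
$$
\tau=\frac{\rho}{\rho+\varepsilon},\qquad \lambda=\rho+\varepsilon,\qquad \theta=(1-\tau)d=\frac{\varepsilon d}{\lambda},\qquad \Gamma_n=\frac{\varepsilon n}{2}\log\frac43 .
$$
For a plan $\pi$ with marginals $\pi_1,\pi_2$, write $C(\pi)=\int c\,d\pi$ and $I(\pi)=\mathrm{KL}(\pi\Vert\pi_1\otimes\pi_2)$. The source-fixed cost is
$$
\begin{aligned}
\mathcal U(\mu,\nu)&=\inf_{\pi_1=\mu}\ C(\pi)+\varepsilon\,\mathrm{KL}(\pi\Vert\mu\otimes\nu)+\rho\,\mathrm{KL}(\pi_2\Vert\nu)\\
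&=\inf_{\pi_1=\mu}\ C(\pi)+\varepsilon I(\pi)+\lambda\,\mathrm{KL}(\pi_2\Vert\nu).
\end{aligned}\tag{1}
$$
Adding the constraint $\pi_2=\nu$ gives the balanced cost $\mathrm{OT}_\varepsilon\ge\mathcal U$, which corresponds to $\tau=1$. The first line of (1) shows that
$$
\mathcal U(\mu,\nu)\le C(\pi)+\lambda\log A\qquad\text{whenever }\pi_1=\mu\text{ and }\pi\le A\,\mu\otimes\nu .\tag{2}
$$

### 2.2 The UOT-GF Energy

For a target $p$ and a model $q$, the energy of Shen et al. is
$$
\mathcal E_p(q)=\tfrac12\big[\mathcal U(q,p)+\mathcal U(p,q)-\mathcal U(q,q)-\mathcal U(p,p)\big].
$$
It vanishes at $q=p$ and is nonincreasing along regular solutions of its Wasserstein gradient flow. We call $\mathcal U(q,p)$ the forward term and $\mathcal U(p,q)$ the reverse term.

## 3 Theoretical analysis

Section 3.1 finds the minimum of the energy over all pairs $(p,q)$. Section 3.2 describes its near-minimizers for separated targets. All proofs are in Appendix B.

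### 3.1 The Minimum of the Energy

The first lemma bounds a self-cost using any plan that leaves $q$. It is a conditional form of the Gaussian extremality of self-couplings (Zou et al., 2026; see Appendix A).

**Lemma 1** (Self-cost). *For every plan $\pi$ with $\pi_1=q$ and every $\kappa\in[0,1)$,*
$$
\mathrm{OT}_\varepsilon(q,q)\le2(1-\kappa)C(\pi)+\varepsilon I(\pi)+\frac{\varepsilon d}2\log\frac1{1-\kappa^2}.
$$

Spheres nearly attain this bound. Because of their symmetry, relaxing a marginal does not lower their self-cost.

**Lemma 2** (Spheres). *Let $n\ge1$ and $\kappa\in(0,1)$. Let $\omega$ be uniform on an $n$-dimensional sphere in $\mathbb R^d$ of radius $R$, where*
$$
R^2=\frac{\varepsilon n\kappa}{1-\kappa^2},\qquad\text{and put}\qquad L=(1-\kappa)R^2+\frac{\varepsilon n}2\log\frac1{1-\kappa^2}.
$$
*If $q=a\omega+(1-a)q'$ and $c\ge L$ on $\operatorname{supp}\omega\times\operatorname{supp}q'$, then $\mathcal U(q,q)\ge aL$. For $\kappa=\frac12$ one has $R^2=\frac23\varepsilon n$ and $L=\frac12R^2+\Gamma_n$.*

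**Theorem 1** (Sharp lower bound). *For all $d\ge2$, $\varepsilon>0$ and $\tau\in(0,1)$,*
$$
-\Gamma_d\ \le\ \inf_{p,q}\mathcal E_p(q)\ \le\ -\Gamma_d+\varepsilon d\,\frac{1+\log(2+\theta)}{\theta}.
$$
*A compactly supported pair satisfies the upper bound.*

For fixed $\tau<1$ and large $d$, the energy is therefore not positive definite. In fact, no special target is needed to make it negative.

**Proposition 1** (Any target of small variance). *Let $d\ge3$ and $\alpha\in(0,1)$. There is a compactly supported $q$ such that every centered target $p$, with $V=\int\|\mathbf y\|^2dp$, satisfies*
$$
2\mathcal E_p(q)\le V+\lambda\log\frac1\alpha-\frac{(1-\alpha)^2}2\,\Gamma_{d-2}.
$$
*This $q$ has mass at least $1-\alpha$ on $\{\|\mathbf x\|^2\ge\frac23\varepsilon(d-2)\}$.*

*Remark 1.* In their latent-space replay of the training update, Shen et al. use $d=4096$, an effective regularization $\varepsilon=204.8$, and $\tau=0.985$. This gives $\theta\approx61$. With $\alpha=\frac18$, Proposition 1 yields
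$$
2\mathcal E_p(q)\le V+28392-46168<V-4.3\,d .
$$
One fixed distribution thus has lower energy than the data for every centered target with $V\le4d$. Seven eighths of its samples have norm above $11\sqrt d$.

### 3.2 Separated Targets: Threshold and Collapse

Fix $K\ge2$ and weights $0<b_1\le\dots\le b_K$ with sum one. Consider a sequence of problems with
$$
d\to\infty,\qquad p=\sum_{i=1}^Kb_i\delta_{\mathbf y_i},\qquad \frac{\min_{i\ne j}\|\mathbf y_i-\mathbf y_j\|^2}{\varepsilon d}\to\infty .\tag{3}
$$
Let $\Omega_1,\dots,\Omega_K$ be a Voronoi partition for the atoms. The *mode weights* of a model $q$ are $a_i=q(\Omega_i)$. A sequence of models is *near-minimizing* if $\mathcal E_p(q)\le\inf\mathcal E_p+o(\varepsilon d)$, where the infimum is over all of $\mathcal P_2(\mathbb R^d)$.

**Theorem 2** (Threshold). *Assume (3), with $\theta>0$ constant along the sequence.*

1. *If $\theta\le8$, then $\inf\mathcal E_p=o(\varepsilon d)$, and every near-minimizing sequence has $a\to b$.*
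2. *If $\theta>8/(1-b_1)$, then $\limsup\,(\inf\mathcal E_p)/(\varepsilon d)<0$. If also $\theta\le8.4$, every near-minimizing sequence has $\liminf\|a-b\|>0$.*

Since $b_1$ can be arbitrarily small, neither conclusion of part 1 extends to a larger threshold valid for all weights. Uniform targets with enough atoms already show this. Far above the threshold, the weights can be identified exactly.

**Theorem 3** (Collapse onto a rarest atom). *Assume (3) and $\theta\to\infty$, as holds for any fixed $\tau<1$. Then*
$$
\inf\mathcal E_p=-(1+o(1))\frac{\Gamma_d}{2(1+b_1)},
$$
*and every near-minimizing sequence satisfies $\max\{a_i:b_i=b_1\}\to1$.*

For example, if the target is one point together with a distant outlier of mass $1\%$, near-minimizers give the outlier's cell mass tending to one. If the target is uniform on $K$ points, they keep one point and drop the other $K-1$. A trajectory with nonincreasing energy that starts from a near-minimizer stays collapsed at all times.

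Both theorems reduce to inequalities around a single atom. Define
$$
G(q)=\mathcal U(q,q)-\mathcal U(q,\delta_{\mathbf 0}),\qquad
B(q)=\mathcal U(\delta_{\mathbf 0},q)=-\lambda\log\int e^{-\|\mathbf x\|^2/2\lambda}\,dq\ \ge0 .
$$
Here $G$ is the net gain from debiasing the forward term, and $B$ is the price paid in the reverse term.

**Proposition 2** (One-atom inequalities). *Let $e_d=\varepsilon(2+\log(1+d))$. Every $q$ satisfies the following.*

- *(a) $G\le\Gamma_d$, and $aG-bB\le\frac{a^2}{a+b}\Gamma_d$ for all scalars $a,b>0$.*
- *(b) If $\theta\le8$, then $G\le2\lambda(1-e^{-B/2\lambda})+e_d$.*
- *(c) If $\theta\le8.4$, then $G\le B+e_d$.*

## 4 Mini-Batch Implementation

Training replaces distributions by batches. Let $\hat q,\hat q'$ be batches of $N$ i.i.d. samples from $q$, and let $\hat p,\hat p'$ be such batches from $p$, all independent. On batches, (1) is solved exactly over $N\times N$ matrices. The expected energy is
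$$
\widehat{\mathcal E}_p(q)=\tfrac12\,\mathbb E\big[\mathcal U(\hat q,\hat p)+\mathcal U(\hat p,\hat q)-\mathcal U(\hat q,\hat q')-\mathcal U(\hat p,\hat p')\big].
$$
By the envelope theorem, the unguided velocity estimator of Shen et al. at a point $\mathbf x_i$ of $\hat q$ is
$$
\hat{\mathbf v}_i=-\tfrac N2\nabla_{\mathbf x_i}\big[\mathcal U(\hat q,\hat p)+\mathcal U(\hat p,\hat q)-\mathcal U(\hat q,\hat q')-\mathcal U(\hat q',\hat q)\big].
$$
The *mean flow* moves a particle at $\mathbf x$ with velocity $\mathbb E[\hat{\mathbf v}_1\mid\mathbf x_1=\mathbf x]$, computed from the current law $q_t$.

**Theorem 4** (Divergence). *Let $p$ be centered and compactly supported, with $V=\int\|\mathbf y\|^2dp$. Let $\varepsilon>0$, $\tau\in(0,1)$, $N\ge32$ and $d\ge1+128\log N$. Then $\inf\widehat{\mathcal E}_p=-\infty$. Moreover, there is a smooth compactly supported initial density for which $r_t=(\int\|\mathbf x\|^2dq_t)^{1/2}$ satisfies*
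$$
r_t\ge r_0\,e^{t/50}\qquad(t\ge0)
$$
*along the mean flow. For $\tau=1$, every compactly supported initial law gives $r_t\le r_0+t\sqrt V$.*

The conditions include $N=64$ and $d=4096$. For these sizes, divergence is possible however close $\tau<1$ is to one.

## 5 Conclusion

Relaxing one marginal lets a model exploit the debiasing term by up to $\frac{\varepsilon d}2\log\frac43$. On widely separated finite targets in high dimension, the relaxation $1-\tau=\theta/d$ preserves all mode weights up to $\theta=8$, and this threshold cannot be raised. A fixed relaxation makes collapse onto a rarest atom optimal. Consequently, no guarantee based only on minimizing this energy can cover all targets at fixed $\tau<1$, uniformly in the dimension.

## A Related Work

**Sinkhorn divergences and their relaxations.** Feydy et al. (2019) prove positivity of the balanced divergence through the kernel norm of $k$. Séjourné et al. (2019) extend this to equal marginal penalties. They also give a positive asymmetric divergence whose self-terms differ from those of $\mathcal E_p$. Jeon et al. (2026) use equal penalties for drifting, so our results do not apply to their energy. Yang and Zhang (2026) find that penalties of order $d$ are critical for the mass transported by Gaussian KL-unbalanced transport. Our threshold concerns the minimizers of a debiased energy whose plans always have unit mass.

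**Sinkhorn gradient flows.** Hardion and Lacombe (2026) prove convergence of the balanced flow between Gaussians from a nonsingular start. Feng (2026) bounds its long-time squared Wasserstein error by $O(\varepsilon d)$, for compactly supported targets and initial densities. Shen et al. (2026) exhibit a non-target stationary Dirac mass for every choice of penalties. That example also exists for balanced transport, where the target remains the unique global minimizer.

**Techniques.** Gaussian extremality of information-constrained self-couplings is due to Zou et al. (2026). Feng (2026, Theorem 6.4) bounds self-costs through a cross coupling, with a different constant. Lemma 1 combines these two ideas, and we do not count it as a contribution. Our proof of it uses the kernel-norm method of Feydy et al. The estimate behind Lemma 2 is a Bessel-ratio bound of the kind proved by Amos (1974). The growth argument in Theorem 4 is a variant of Levine's (1973) method for negative-energy initial data.

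## B Proofs

**Lemma 1** (Self-cost).

*Proof.* We use one standard fact (Nutz, 2022, Section 4). For $q\in\mathcal P_2$, there is $f\in L^1(q)$ such that $e^{(f(\mathbf x)+f(\mathbf x'))/\varepsilon}k(\mathbf x,\mathbf x')\,q\otimes q$ is the optimal balanced self-plan and $\mathrm{OT}_\varepsilon(q,q)=2\int f\,dq$. The two potentials can be taken equal by symmetry and uniqueness.

We may assume that $C(\pi)$ and $I(\pi)$ are finite. Put $\ell=d\pi/d(q\otimes\pi_2)$. For nonnegative measures, write $\langle\mu,\nu\rangle=\iint k\,d\mu\,d\nu$. This pairing satisfies Cauchy–Schwarz because $k$ is the convolution square of a Gaussian. Define
$$
\mu_{\mathbf y}=e^{f/\varepsilon}\sqrt{\ell(\cdot,\mathbf y)}\;q,\qquad
\nu_{\mathbf y}=(1-\kappa)^{-d/2}\,\mathcal N\Big(\mathbf y,\frac{\varepsilon\kappa}{1-\kappa}\mathbf I\Big).
$$
Since $\int\sqrt{\ell(\mathbf x,\mathbf y)\ell(\mathbf x',\mathbf y)}\,d\pi_2(\mathbf y)\le1$ almost everywhere, we have $\int\langle\mu_{\mathbf y},\mu_{\mathbf y}\rangle\,d\pi_2\le1$. Gaussian integration gives
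$$
\int k(\mathbf x,\cdot)\,d\nu_{\mathbf y}=k(\mathbf x,\mathbf y)^{1-\kappa},\qquad\langle\nu_{\mathbf y},\nu_{\mathbf y}\rangle=(1-\kappa^2)^{-d/2}.
$$
Therefore
$$
\int e^{(f(\mathbf x)-(1-\kappa)c)/\varepsilon}\,\ell^{-1/2}\,d\pi=\int\langle\mu_{\mathbf y},\nu_{\mathbf y}\rangle\,d\pi_2\le(1-\kappa^2)^{-d/4}.
$$
Take logarithms, apply Jensen's inequality, and multiply by $2\varepsilon$. ∎

Taking $\kappa=\frac12$ and $\kappa=\frac34$, and using $\log\frac{16}7<1$, gives
$$
\mathcal U(q,q)\le C(\pi)+\varepsilon I(\pi)+\Gamma_d,\qquad
\mathcal U(q,q)\le\tfrac12C(\pi)+\varepsilon I(\pi)+\tfrac12\varepsilon d .\tag{4}
$$

**Lemma 2** (Spheres).

*Proof.* Let $T$ be a coordinate of a uniform unit vector in $\mathbb R^{n+1}$, and let $\phi(z)=\mathbb Ee^{zT}$. The function $\phi(\|\cdot\|)$ on $\mathbb R^{n+1}$ equals its own Laplacian, so $\phi''+\frac nz\phi'=\phi$. For $z>0$, the ratio $g=\phi'/\phi$ lies in $[0,1)$, and Cauchy–Schwarz gives $g^2\le\phi''/\phi=1-ng/z$. Hence $g\le\chi^{-1}$, where $\chi(t)=nt/(1-t^2)$. At $z=R^2/\varepsilon=\chi(\kappa)$,
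$$
\log\phi(z)\le\int_0^z\chi^{-1}=\kappa z-\int_0^\kappa\chi=\kappa z+\frac n2\log(1-\kappa^2).
$$
For $\mathbf x$ on the sphere, this says $\int k(\mathbf x,\cdot)\,d\omega=e^{-z}\phi(z)\le e^{-L/\varepsilon}$. Thus $\int k(\mathbf x,\cdot)\,dq$ is at most $e^{-L/\varepsilon}$ on the sphere and at most $1$ everywhere. Dropping the $\rho$-term in (1) and applying the Gibbs variational formula,
$$
\mathcal U(q,q)\ge-\varepsilon\int\log\Big(\int k(\mathbf x,\cdot)\,dq\Big)dq(\mathbf x)\ge aL .\qquad∎
$$

**Theorem 1** (Sharp lower bound).

*Proof.* By (1) and (4), $\mathcal U(q,q)\le\mathcal U(q,p)+\Gamma_d$ and $\mathcal U(p,p)\le\mathcal U(p,q)+\Gamma_d$. This proves the lower bound.

Let $\omega_{\mathbf y}$ be the measure of Lemma 2 with $n=d-1$, $\kappa=\frac12$ and center $\mathbf y$. For $\|\mathbf y\|$ large and $\alpha=1/(2+\theta)$, take
$$
q=(1-\alpha)\omega_{\mathbf 0}+\alpha\delta_{\mathbf y},\qquad p=\alpha\delta_{\mathbf 0}+(1-\alpha)\omega_{\mathbf y}.
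$$
A reflection exchanges these measures, so $\mathcal E_p(q)=\mathcal U(q,p)-\mathcal U(q,q)$. The plan $(1-\alpha)\omega_{\mathbf 0}\otimes\delta_{\mathbf 0}+\alpha\delta_{\mathbf y}\otimes\omega_{\mathbf y}$ costs $R^2/2$ and satisfies (2) with $A=1/\alpha$. By Lemma 2,
$$
\mathcal E_p(q)\le-\Gamma_{d-1}+\alpha L+\lambda\log(2+\theta).
$$
Finally, $\alpha L\le\alpha\varepsilon d/2\le\lambda/2$, $\Gamma_d-\Gamma_{d-1}\le\lambda/2$, and $\lambda=\varepsilon d/\theta$. ∎

**Proposition 1** (Any target of small variance).

*Proof.* Fix a unit vector $\mathbf e$ and $R,s>0$. Let $\omega$ be uniform on the $(d-2)$-sphere of radius $R$ and center $-\frac{1+\alpha}2s\mathbf e$, lying in a hyperplane orthogonal to $\mathbf e$. Put
$$
\mathbf z=\tfrac{1-\alpha}2s\mathbf e,\qquad q=(1-\alpha)\omega+\alpha\delta_{\mathbf z}.\tag{5}
$$
Every $\mathbf x$ on the sphere has $c(\mathbf x,\mathbf z)=\frac12(R^2+s^2)$, and
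$$
\int\tfrac12\|\mathbf x\|^2dq+\tfrac12\|\mathbf z\|^2=\tfrac{1-\alpha}2R^2+\tfrac{1-\alpha^2}4s^2 .\tag{6}
$$
Use the plans $q\otimes p$ and $p\otimes\delta_{\mathbf z}$ in (2). They bound $\mathcal U(q,p)+\mathcal U(p,q)$ by (6) plus $V+\lambda\log\frac1\alpha$.

Choose $R^2=\frac23\varepsilon(d-2)$ and $s^2=2\Gamma_{d-2}$. Lemma 2 gives $\mathcal U(q,q)\ge(1-\alpha)(\frac12R^2+\Gamma_{d-2})$. Subtracting this and using $\mathcal U(p,p)\ge0$ proves the claim. ∎

**Proposition 2** (One-atom inequalities).

*Proof of (a).* Write $M=\mathcal U(q,\delta_{\mathbf 0})=\int\frac12\|\mathbf x\|^2dq$. Let $\mathbf m$ be the mean of $q$, and set $y=\|\mathbf m\|/\sqrt2$ and $z=\sqrt B$. The first inequality of (4), with $\pi=q\otimes\delta_{\mathbf m}$, gives $G\le\Gamma_d-y^2$.

Let $\sigma\propto e^{-\|\mathbf x\|^2/2\lambda}q$. Then $B=\int\frac12\|\mathbf x\|^2d\sigma+\lambda\,\mathrm{KL}(\sigma\Vert q)$, so the mean of $\sigma$ has norm at most $\sqrt2z$. The plan $q\otimes\sigma$ gives $\mathcal U(q,q)\le M+z^2+2yz$, that is, $G\le(y+z)^2-y^2$. Since $ay^2+bz^2\ge\frac{ab}{a+b}(y+z)^2$,
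$$
aG-bB\le a\min\{\Gamma_d,(y+z)^2\}-\frac{ab}{a+b}(y+z)^2\le\frac{a^2}{a+b}\Gamma_d .\qquad∎
$$

*Proof of (b) and (c).* If $M\ge\varepsilon d$, the second inequality of (4) with $\pi=q\otimes\delta_{\mathbf 0}$ gives $G\le0$. So assume $M<\varepsilon d$ and $\theta\le8.4$. We construct a self-plan that moves a little mass toward the origin.

*Step 1: thin shells.* Let $\mathbf X\sim q$ and $J=\lfloor\|\mathbf X\|^2/2\varepsilon\rfloor$. Since $\mathbb EJ\le d$, comparison with a geometric law gives $H(J)\le1+\log(1+d)$. Let $q_j$ be the law of $\mathbf X$ given $J=j$, with mean $\mathbf m_j$. Put
$$
u_j=\int\frac{\|\mathbf x\|^2}{2\lambda}dq_j,\qquad w_j=\frac{\|\mathbf m_j\|^2}{2\lambda},\qquad\xi_j=1-e^{-u_j}.
$$
We regard $u,w,\xi$ as functions of $J$, and set $\bar\xi=\mathbb E\xi$ and $\bar u=-\log(1-\bar\xi)$. Within a shell, $\frac12\|\mathbf x\|^2$ varies by at most $\varepsilon$. Hence
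$$
\lambda\bar u\le B+\varepsilon .\tag{7}
$$

*Step 2: the self-cost of a shell.* Let $Q(\xi)=\xi+\frac14\xi^2+\frac18\xi^3$ and $\kappa=\frac14\xi(1+\xi)\le\frac12\xi$. We claim that
$$
(1-2\kappa)u+4\log\frac1{1-\kappa^2}\le Q(\xi).\tag{8}
$$
Since $1-2\kappa=(1-\xi)(1+\frac\xi2)$ and $(1-\xi)u=\xi-\sum_{i\ge2}\frac{\xi^i}{i(i-1)}$,
$$
(1-2\kappa)u\le\xi-\tfrac5{12}\xi^3-\tfrac16\xi^4-\tfrac{11}{120}\xi^5-\tfrac7{120}\xi^6-\tfrac{17}{420}\xi^7-\tfrac5{168}\xi^8 .
$$
The ratio $(4\log\frac1{1-\kappa^2}-4\kappa^2)/\kappa^4$ increases with $\kappa$ and is below $\frac{256}{105}$ at $\kappa=\frac12$. Therefore
$$
4\log\frac1{1-\kappa^2}\le\tfrac14\xi^2(1+\xi)^2+\tfrac1{105}\xi^4(1+\xi)^4 .
$$
In the sum of these two bounds, the coefficients of $\xi^6,\xi^7,\xi^8$ are negative. The remaining terms are
$$
\xi+\tfrac14\xi^2+\xi^3\big(\tfrac1{12}+\tfrac{13}{140}\xi-\tfrac3{56}\xi^2\big).
$$
The bracket is at most $\frac1{12}+\frac{169}{4200}<\frac18$, which proves (8).

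If $8<\theta\le8.4$, then $\frac{\theta-8}2\log\frac1{1-\kappa^2}\le\frac15\xi^2\log\frac43\le\frac1{16}\xi^2$. Lemma 1 with $\pi=q_j\otimes\delta_{\mathbf m_j}$ now yields
$$
\mathrm{OT}_\varepsilon(q_j,q_j)/\lambda\le u_j-w_j+Q(\xi_j)+\tfrac1{16}\xi_j^2\,\mathbf 1_{\theta>8}.\tag{9}
$$

*Step 3: the plan.* Put $\eta=\xi-\bar\xi$ and $\zeta=1-\frac12\eta$. Then $\zeta\in[\frac12,\frac32]$ and $\mathbb E\zeta=1$. Let $J'$ have law $\mathbb P(J'=j)=\zeta_j\mathbb P(J=j)$, and couple $J,J'$ maximally. If $J=J'$, use the optimal balanced self-plan of $q_J$. Otherwise use $q_J\otimes q_{J'}$, whose transport cost is at most $\lambda(u_J+w_J+u_{J'}+w_{J'})$.

By the chain rule, the mutual information of the resulting plan is $I(J;J')\le H(J)$ plus the weighted informations of the self-plans. Its marginal penalty is $\lambda\mathbb E\psi(\zeta)$, where $\psi(\zeta)=\zeta\log\zeta-\zeta+1$.

Insert (9), divide by $\lambda$, and subtract $M/\lambda=\mathbb Eu$. The coefficient of $w$ is $|1-\zeta|-\min(1,\zeta)\le0$, so that term can be dropped. We obtain
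$$
\frac{G-\varepsilon H(J)}\lambda\le\mathbb EZ+\tfrac1{16}\mathbb E\xi^2\,\mathbf 1_{\theta>8},\qquad
Z=\min(1,\zeta)Q(\xi)+(\zeta-1)_+u+\psi(\zeta).\tag{10}
$$

*Step 4: bounding $\mathbb EZ$.* We use the identity
$$
Q(\xi)=Q(\bar\xi)+Q'(\bar\xi)\eta+\Big(\tfrac14+\tfrac{\xi+2\bar\xi}8\Big)\eta^2 .
$$
If $\eta\ge0$, then $Z=Q(\xi)-\frac\eta2Q(\xi)+\psi(\zeta)$, with
$$
Q(\xi)\ge Q(\bar\xi)+\eta\Big(1+\tfrac{\xi+\bar\xi}4+\tfrac38\bar\xi^2\Big),\qquad\psi(\zeta)\le\tfrac23(1-\zeta)^2=\tfrac16\eta^2 .
$$
The resulting coefficient of $\eta^2$ is $-\frac1{12}+\frac18\bar\xi-\frac3{16}\bar\xi^2\le-\frac1{16}$.

If $\eta<0$, then $Z=Q(\xi)+\frac{|\eta|}2u+\psi(\zeta)$, with
$$
u\le\bar u-|\eta|\Big(1+\tfrac{\xi+\bar\xi}2\Big),\qquad\psi(\zeta)\le\tfrac18\eta^2 .
$$
The coefficient of $\eta^2$ is now $-\frac18-\frac18\xi\le-\frac18$.

Set $h=\mathbb E\eta_+=\mathbb E\eta_-$ and $\Delta=\bar u-Q(\bar\xi)$. Taking expectations,
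$$
\mathbb EZ\le Q(\bar\xi)+\tfrac12h\Delta-\tfrac1{16}\mathbb E\eta_+^2-\tfrac18\mathbb E\eta_-^2 .\tag{11}
$$
Since $\eta_+\le(1-\bar\xi)\xi$ and $\Delta=\frac14\bar\xi^2+\frac5{24}\bar\xi^3+\sum_{i\ge4}\bar\xi^i/i$, we also have
$$
h\le\bar\xi(1-\bar\xi),\qquad\frac{\bar\xi^2}4\le\Delta\le\frac{\bar\xi^2}{4(1-\bar\xi)}.\tag{12}
$$

*Step 5: part (c).* Use $\mathbb E\xi^2=\bar\xi^2+\mathbb E\eta^2$. By (11) and (12), the upper bound in (10) is at most $Q(\bar\xi)+\frac18\Delta+\frac14\Delta\le\bar u$. Now (7) and the bound on $H(J)$ give $G\le B+e_d$.

*Step 6: part (b).* The variables $\eta_+$ and $\eta_-$ have disjoint supports and common mean $h$. Cauchy–Schwarz therefore gives
$$
\tfrac1{16}\mathbb E\eta_+^2+\tfrac18\mathbb E\eta_-^2\ge\big(\tfrac14+\tfrac1{\sqrt8}\big)^2h^2\ge0.36\,h^2 .
$$
In (11), either discard this term or maximize over $h$. With (12), this gives
$$
\mathbb EZ-Q(\bar\xi)\le\min\Big\{\frac{\bar\xi^3}8,\ \frac{\bar\xi^4}{90(1-\bar\xi)^2}\Big\}.\tag{13}
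$$
Let $S(t)=2(1-\sqrt{1-t})-Q(t)$. Its Taylor series starts at $t^4$ and has positive decreasing coefficients. Hence $S(t)/t^3$ increases and $(1-t)^2S(t)/t^4$ decreases. At $t=\frac34$ we have $S=\frac{29}{512}$, and these two ratios equal $\frac{29}{216}>\frac18$ and $\frac{29}{2592}>\frac1{90}$.

So the right side of (13) is at most $S(\bar\xi)$, by its first entry when $\bar\xi\ge\frac34$ and by its second otherwise. Thus $\mathbb EZ\le2(1-e^{-\bar u/2})$. This function of $\bar u\ge0$ is increasing and $1$-Lipschitz, so (7) and (10) prove (b). ∎

The next lemma reduces separated targets to one-atom problems. Let $q_i$ now denote $q$ conditioned on $\Omega_i$. Let $G_i,B_i$ be the values of $G,B$ at $q_i$, with the origin moved to $\mathbf y_i$. Write
$$
\mathsf D(a,b)=\sum_i(a_i-b_i)\log\frac{a_i}{b_i}=\mathrm{KL}(a\Vert b)+\mathrm{KL}(b\Vert a).
$$

**Lemma 3** (Localization). *Assume (3), that $\theta$ is bounded away from zero, and that $\mathcal E_p(q)\le O(\varepsilon d)$. Then eventually all $a_i>0$, and*
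$$
2\mathcal E_p(q)\ge\lambda\mathsf D(a,b)+\sum_i(b_iB_i-a_iG_i)-o(\varepsilon d).\tag{14}
$$

*Proof.* Note that $\lambda=O(\varepsilon d)$ and $\varepsilon=o(\varepsilon d)$. Choose forward and reverse plans $\pi^\to,\pi^\leftarrow$ within $\varepsilon$ of optimal, and let $\mu=\pi_2^\leftarrow$. Applying the second inequality of (4) to both plans gives
$$
\tfrac12C(\pi^\to)+\tfrac12C(\pi^\leftarrow)+\lambda\,\mathrm{KL}(\mu\Vert q)\le2\mathcal E_p(q)+\varepsilon d+2\varepsilon=O(\varepsilon d).\tag{15}
$$
A point outside $\Omega_i$ is at least half the minimal separation away from $\mathbf y_i$. By (3) and Markov's inequality, each plan gives mass $o(1)$ to such pairs. Hence $\pi_2^\to$ has weights $a+o(1)$, and $\tilde b_i:=\mu(\Omega_i)=b_i+o(1)$. Since $\mu\ll q$, eventually $a_i>0$.

For the forward term, uniform continuity of $\mathrm{KL}(\cdot\Vert b)$ on the simplex gives
$$
\mathcal U(q,p)\ge\sum_ia_i\,\mathcal U(q_i,\delta_{\mathbf y_i})+\lambda\,\mathrm{KL}(a\Vert b)-o(\varepsilon d).
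$$
For the reverse term, bound the cost below by the cost to the nearest atom. The chain rule over the cells and the Gibbs formula give
$$
C(\pi^\leftarrow)+\lambda\,\mathrm{KL}(\mu\Vert q)\ge\sum_i\tilde b_i\Big[B_i+\lambda\log\frac1{a_i}\Big]+\lambda\sum_i\tilde b_i\log\tilde b_i .
$$
Each bracket is nonnegative, and hence $O(\varepsilon d)$ by (15). Replacing $\tilde b$ by $b$ therefore gives
$$
\mathcal U(p,q)\ge\sum_ib_iB_i+\lambda\,\mathrm{KL}(b\Vert a)-o(\varepsilon d).
$$
Finally, transporting within cells gives $\mathcal U(q,q)\le\sum_ia_i\,\mathcal U(q_i,q_i)+\varepsilon\log K$ and $\mathcal U(p,p)\le\varepsilon\log K$. These four bounds imply (14). ∎

Since $\inf\mathcal E_p\le\mathcal E_p(p)=0$, Lemma 3 applies to every near-minimizing sequence in Theorems 2 and 3.

**Theorem 2** (Threshold).

*Proof of part 1.* If $a_i>b_i$, apply Proposition 2(b) and minimize over $B_i\ge0$. The $i$-th contribution to (14) is at least
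$$
\lambda\Big[(a_i+b_i)\log\frac{a_i}{b_i}-2(a_i-b_i)\Big]-e_d\ge-e_d ,
$$
because the logarithmic mean is at most the arithmetic mean. If $a_i\le b_i$, Proposition 2(c) gives $b_iB_i-a_iG_i\ge-e_d$, and $(b_i-a_i)\log(b_i/a_i)\ge(b_i-a_i)^2$. Since $e_d=o(\varepsilon d)$,
$$
2\mathcal E_p(q)\ge\frac{\varepsilon d}\theta\sum_i(b_i-a_i)_+^2-o(\varepsilon d).
$$
Both conclusions follow, because $\mathcal E_p(q)\le o(\varepsilon d)$ and $a,b$ are probability vectors.

*Proof of part 2.* Fix a small $t>0$. Set $a_1=b_1+t$ and $a_i=b_i(1-\frac t{1-b_1})$ for $i\ge2$. Let $\omega$ be the measure of Lemma 2 with center $\mathbf y_1$, $n=d-1$ and $\kappa=t/(2a_1)$. Take $q=a_1\omega+\sum_{i\ge2}a_i\delta_{\mathbf y_i}$. Pairing corresponding components gives
$$
\mathcal U(q,p)+\mathcal U(p,q)\le\tfrac12(a_1+b_1)R^2+\lambda\mathsf D(a,b)+2\varepsilon\log K .
$$
By (3), Lemma 2 eventually applies. Since $a_1(1-\kappa)=\frac12(a_1+b_1)$, it gives
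$$
\mathcal U(q,q)\ge\tfrac12(a_1+b_1)R^2+\varepsilon(d-1)\frac{t^2}{8a_1}.
$$
Consequently
$$
\limsup\frac{2\mathcal E_p(q)}\lambda\le\mathsf D(a,b)-\frac{\theta t^2}{8a_1}=\frac{t^2}{b_1}\Big(\frac1{1-b_1}-\frac\theta8\Big)+O(t^3),
$$
which is negative for small $t$.

Now suppose also that $\theta\le8.4$, and that near-minimizers have $a\to b$ along a subsequence. By Proposition 2(a) and (c),
$$
b_iB_i-a_iG_i\ge\min(a_i,b_i)(B_i-G_i)-|a_i-b_i|\Gamma_d\ge-o(\varepsilon d).
$$
Then (14) gives $\inf\mathcal E_p\ge-o(\varepsilon d)$ along that subsequence, a contradiction. ∎

**Theorem 3** (Collapse onto a rarest atom).

*Proof.* By Lemma 3 and Proposition 2(a), near-minimizers satisfy
$$
2\mathcal E_p(q)\ge-\Gamma_dF(a)-o(\varepsilon d),\qquad F(a)=\sum_i\frac{a_i^2}{a_i+b_i}\le\max_i\frac{a_i}{a_i+b_i}\le\frac1{1+b_1}.\tag{16}
$$
On the simplex, $F(a)=1/(1+b_1)$ holds exactly when $a_i=1$ for some $i$ with $b_i=b_1$.

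For a matching construction, assume $\mathbf y_1=\mathbf 0$, fix a unit vector $\mathbf e$, and let $s^2=2\Gamma_{d-2}$. Let $\omega$ be the measure of Lemma 2 with $n=d-2$ and $\kappa=\frac12$, centered at $-\frac{b_1}{1+b_1}s\mathbf e$ in a hyperplane orthogonal to $\mathbf e$. Obtain $\tilde p$ from $p$ by moving its first atom to $\mathbf z=\frac1{1+b_1}s\mathbf e$. Put $q=(1-\frac1\theta)\omega+\frac1\theta\tilde p$.

On the sphere, $c(\cdot,\mathbf z)=L$, and the other atoms are eventually farther away by (3). Lemma 2 gives
$$
\mathcal U(q,q)\ge\tfrac12R^2+\Gamma_d-o(\varepsilon d).
$$
In the forward problem, send $\omega$ and $\mathbf z$ to $\mathbf y_1$. In the reverse problem, send $\mathbf y_1$ to $\mathbf z$. Leave the other atoms in place. Both plans satisfy (2) with $A=\theta/b_1$, and $\lambda\log(\theta/b_1)=o(\varepsilon d)$. Hence
$$
\mathcal U(q,p)+\mathcal U(p,q)\le\tfrac12R^2+\frac{b_1^2+b_1}{(1+b_1)^2}\Gamma_d+o(\varepsilon d).
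$$
It follows that $2\inf\mathcal E_p\le-\Gamma_d/(1+b_1)+o(\varepsilon d)$. Together with (16), this determines the infimum and forces $F(a)\to1/(1+b_1)$ for near-minimizers. Continuity of $F$ on the compact simplex completes the proof. ∎

**Theorem 4** (Divergence).

*Proof.* *Step 1: the energy.* Take $q$ from (5) with $\alpha=\frac18$ and $s=R$. Use the product plan in the forward problem. In the reverse problem, send every real sample to a generated sample of least norm. Every admissible matrix satisfies (2) with $A=N$.

The batch contains $\mathbf z$ except with probability $(1-\alpha)^N$, and $\frac12\|\mathbf x\|^2\le R^2$ on $\operatorname{supp}q$. By independence and (6),
$$
\mathbb E[\mathcal U(\hat q,\hat p)+\mathcal U(\hat p,\hat q)]\le V+\lambda\log N+R^2\Big[\tfrac{1-\alpha}2+\tfrac{1-\alpha^2}4+(1-\alpha)^N\Big].
$$
For the self-term, $\mathcal U(\hat q,\hat q')\ge\frac1N\sum_i\min_jc(\mathbf x_i,\mathbf x_j')$. Given $\mathbf x_i$ on the sphere, $c(\mathbf x_i,\mathbf x_j')=R^2(1-T_j)$. Here $T_j=0$ if $\mathbf x_j'=\mathbf z$, and otherwise $T_j$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Comparing even moments with those of a Gaussian gives $\mathbb Ee^{zT_j}\le e^{z^2/(2(d-1))}$. Hence
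$$
\mathbb E\max_jT_j\le\sqrt{2\log N/(d-1)}\le\tfrac18 .
$$
Combining these estimates,
$$
2\widehat{\mathcal E}_p(q)\le V+\lambda\log N+R^2\Big[-\tfrac{49}{256}+\tfrac18+\big(\tfrac78\big)^{32}\Big]\le V+\lambda\log N-\frac{R^2}{20}.\tag{17}
$$
Letting $R\to\infty$ proves the first claim.

*Step 2: the flow.* Each matrix problem has a unique, strictly positive minimizer with nondegenerate Hessian. By the implicit function theorem, it depends smoothly on the sample points. Write $q_t=(\mathbf X_t)_\#q_0$. The mean velocity defines a vector field on $L^\infty(q_0;\mathbb R^d)$ that is Lipschitz on bounded sets and has linear growth. So the flow exists uniquely for all time.

Put $W=-\widehat{\mathcal E}_p(q_t)$. Differentiating under the expectation and using exchangeability gives
$$
\dot W=\|\dot{\mathbf X}_t\|_{L^2(q_0)}^2\ge\dot r^2 .
$$
Let $P^\to,P^\leftarrow,P^{\rm self}$ be the optimal plans for $(\hat q,\hat p)$, $(\hat p,\hat q)$ and $(\hat q,\hat q')$. Exchanging the two generated batches in the reverse self-term gives
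$$
-r\dot r=\tfrac12\,\mathbb E\sum_{i,j}\Big[(P^\to_{ij}+P^\leftarrow_{ji})\,\mathbf x_i\cdot(\mathbf x_i-\mathbf y_j)-P^{\rm self}_{ij}\|\mathbf x_i-\mathbf x_j'\|^2\Big].
$$
Let $R_p=\max_{\operatorname{supp}p}\|\mathbf y\|$. We use $\mathbf x\cdot(\mathbf x-\mathbf y)\le2c(\mathbf x,\mathbf y)+R_p\|\mathbf x\|$ and $\mathbb E\max_i\|\mathbf x_i\|\le\sqrt N\,r$. Each optimal plan satisfies $\mathcal U-\lambda\log N\le C\le\mathcal U$, and $\mathbb E\,\mathcal U(\hat p,\hat p')\le V$. Therefore, for $r\ge1$,
$$
r\dot r\ge2W-C_0r,\qquad C_0=V+\lambda\log N+R_p\sqrt N .
$$

*Step 3: growth.* Set $\Lambda=(W-C_0r)/r^2$. While $r\ge1$ and $\Lambda>0$, we have $\dot r\ge2\Lambda r+C_0>0$, and
$$
r^2\dot\Lambda=\dot W-(C_0+2\Lambda r)\dot r\ge\dot r\,(\dot r-C_0-2\Lambda r)\ge0 .
$$
Both conditions therefore persist, and $r_t\ge r_0e^{2\Lambda_0t}$.

The measure in Step 1 has $\frac78R^2\le r_0^2\le2R^2$. By (17), $r_0>1$ and $\Lambda_0>\frac1{100}$ for large $R$. By dominated convergence, these strict inequalities survive convolution with a narrow smooth bump. This gives the required density.

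*Step 4: the balanced flow.* For $\tau=1$, all marginals are uniform, so
$$
r\dot r=\mathbb E\sum_{i,j}\big[P^\to_{ij}\,\mathbf x_i\cdot\mathbf y_j-P^{\rm self}_{ij}\,\mathbf x_i\cdot\mathbf x_j'\big].
$$
The first term is at most $r\sqrt V$ by Cauchy–Schwarz. The optimal self-plan has transport cost at most that of the product plan, so
$$
\mathbb E\sum_{i,j}P^{\rm self}_{ij}\,\mathbf x_i\cdot\mathbf x_j'\ge\Big\|\int\mathbf x\,dq_t\Big\|^2\ge0 .
$$
Hence $\frac{d}{dt}r^2\le2r\sqrt V$, and $r_t\le r_0+t\sqrt V$. ∎

## C Limitations

Theorems 2 and 3 concern global near-minimizers for finite targets with separation $\gg\sqrt{\varepsilon d}$. We do not claim that image features satisfy this condition, or that training from a standard initialization reaches these minimizers. For given weights, the range $8<\theta\le8/(1-b_1)$ remains open, as do the optimal mode weights for finite $\theta>8.4$. Theorem 4 uses exact plans, continuous time, unconstrained particles, no guidance, and a specially chosen initial density. The results limit what can be guaranteed for the UOT-GF objective, and they do not contradict its reported sample quality.
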